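# Unified Sample-Optimal Property Estimation from Dependent Data, Without Mixing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many dependent observations are needed to do the work of $n$ independent ones. The standard reduction keeps one observation in every $\tau$ and adds $n\beta(\tau)$ to the failure probability, where $\beta$ is the $\beta$-mixing coefficient. Using signed subsampling weights, we replace $n\beta(\tau)$ by $16\beta(\tau)$, for every test and every real-valued property. The only requirement is that $\tau$ be at least the factor by which dependence inflates the variance of sums. We assume no Markov structure, stationarity, or rate of decay. The reduction yields: 1) the sample complexity of every property under dependence, in terms of its i.i.d. complexity; 2) linear sample sizes under polynomial and even logarithmic uniform mixing, where the standard reduction loses polynomially and superpolynomially; 3) sample size $n^{1+o(1)}$ for every uniformly mixing process. We show that neither assumption can be dropped. For additive properties we also give a near-linear-time estimator, under a mild decay condition.

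## 1 Introduction

Let $\mathcal P$ be a collection of distributions over a measurable alphabet $\mathcal X$, for example the set $\Delta_k$ of distributions over $[k]:=\{1,\dots,k\}$. A *property* is any function $f:\mathcal P\to\mathbb R$. It is *additive* if $f(p)=\sum_i f_i(p_i)$. A *testing problem* is a property with values in $\{0,1\}$.

Hao and Orlitsky [11] gave one construction that estimates all sufficiently smooth additive properties. For Lipschitz properties it uses $O(k/(\varepsilon^2\log k))$ samples, a factor $\log k$ fewer than learning $p$. The saving rests on exact moment identities for independent samples. Yet much of the motivating data, such as text, spike trains, and genomes, is dependent, and the dependence may fade slowly.

We show that a single reduction carries this result, and the guarantee of every other i.i.d. property estimator or test, to dependent data. Its cost is determined by two numbers, defined next.

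### 1.1 Problem formulation and prior results

**Sources.** A *source* with marginal $p$ is a sequence $X_1,\dots,X_N$ in which every $X_t$ has law $p$. Its joint law is unknown.

The *variance inflation* of a source is the least $\kappa\ge1$ such that
$$
\mathrm{Var}\Big(\sum_t u_t(X_t)\Big)\le\kappa\sum_t\mathrm{Var}(u_t(X_t))\qquad\text{for all }u_1,\dots,u_N\in L^2(p).
$$
This worst-case autocorrelation time is also known as spectral independence [1]. For estimating means, the source is worth at least $N/\kappa$ independent samples.

Writing $\mathcal L$ for the law, the *mixing coefficient* at lag $t$ is
$$
\beta(t):=\sup_s d_{\rm TV}\big(\mathcal L(X_{\le s},X_{\ge s+t}),\ \mathcal L(X_{\le s})\otimes\mathcal L(X_{\ge s+t})\big).
$$

**Sample complexity.** Throughout, $0<\delta\le1/3$, $\tau$ is a positive integer, estimators may be randomized, and $C$ denotes sufficiently large absolute constants.

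Let $C_f(\varepsilon,\delta)$ be the least number of i.i.d. samples from which $f(p)$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, for all $p\in\mathcal P$. Let $C_f^\tau(\varepsilon,\delta)$ be the corresponding number when the estimator must succeed on every source with marginal in $\mathcal P$ satisfying
$$
\kappa\le\tau\qquad\text{and}\qquad\beta(\tau)\le\delta/32 .
$$
The second condition concerns one lag only. It does not require $\beta(t)\to0$.

**Table 1.** Known i.i.d. sample complexities up to constants, for $\delta=1/3$, large $k$, and $k^{-c}\le\varepsilon\le c$, with $c$ a small constant.

| Problem | Samples |
|---|---|
| Shannon entropy [16, 21] | $k/(\varepsilon\log k)$ |
| Additive $f$ with $1$-Lipschitz $f_i$, worst case [11, 15] | $k/(\varepsilon^2\log k)$ |
| Support size divided by $k$, nonzero masses at least $1/k$ [22] | $k\log^2(1/\varepsilon)/\log k$ |
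| Testing uniformity at $\ell_1$ separation $\varepsilon$ [19] | $\sqrt k/\varepsilon^2$ |

### 1.2 Existing methods

**Blocking.** Any $n$ observations spaced $\tau$ apart are within $(n-1)\beta(\tau)$ of independent in total variation. This argument goes back to Bernstein, was brought to learning theory by Yu [24], and remains the standard black-box reduction; see, e.g., [9]. It needs $\beta(\tau)\lesssim1/n$. When $\beta(t)=t^{-\gamma}$ it turns $n$ into $n^{1+1/\gamma}$, so a $k/\log k$ bound becomes superlinear in $k$.

**Direct analysis.** Sharper results exist for particular procedures, including empirical processes [3], least squares [26], and estimators of missing and stationary mass [17, 18]. Han et al. [10] obtain a logarithmic saving for the entropy rate of reversible Markov chains. U-statistics of fixed order have been analyzed under mixing and Markov assumptions [4, 6, 23]. Each of these arguments uses the form of its statistic. We know of no published reduction for arbitrary $n$-sample estimators that removes the factor $n$ from the blocking bound.

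## 2 New methodology

The method of [11] first locates each probability coarsely, and then estimates a polynomial suited to that location. The expectation of any $n$-sample statistic is itself a polynomial in $p$, of degree $n$. We estimate this polynomial, and what we locate coarsely are the times at which the source forgets its past.

**High-level idea.** Thin the source to $M\asymp N/\tau$ observations, and take a weighted average of the statistic over $n$-tuples of them. The squared degree-$j$ part of the error carries a factor $(n/M)^j$. If $M$ is a large multiple of $n$, we can therefore afford any loss of the form $C^j$ at degree $j$. We spend this allowance twice.

First, most times are *clean*, in the sense that cutting the sequence into independent pieces at $j$ clean times costs a multiplicative factor $2^j$. This replaces the additive cost $j\beta(\tau)$ of blocking.

Second, the clean times are hidden and depend on the data, so we try all guesses. We construct weights whose $j$-dimensional marginal depends on the guess only at resolution about $M/j$. At degree $j$ there are then only $2^{O(j)}$ different guesses. Making these marginals consistent with each other is where negative weights enter.

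## 3 Implications and new results

Theorem 5 in Section 4 is the main technical result. We first present its consequences and their limits.

### Implication 1: Every property and every test

**Theorem 1.** *For every $f,\varepsilon,\delta,\tau$ and every $N\ge C\tau\,C_f(\varepsilon,\delta)$, there is an estimator $\hat f$ such that, for every source with marginal $p\in\mathcal P$ and $\kappa\le\tau$,*
$$
\Pr\big(|\hat f(X^N)-f(p)|>1.01\,\varepsilon\big)\le\frac\delta2+16\,\beta(\tau).
$$
*Moreover,*
$$
C_f^\tau(1.01\varepsilon,\delta)\le C\tau\,C_f(\varepsilon,\delta)\qquad\text{and}\qquad C_f^\tau(\varepsilon,\delta)\ge\tau\,(C_f(\varepsilon,\delta)-1).
$$

The property need not be additive, symmetric, or continuous. For testing problems take $\varepsilon=1/4$; the factor $1.01$ then disappears on rounding. In particular, multiplying any entry of Table 1 by $\tau$ gives the tight sample complexity under dependence.

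### Implication 2: Arbitrarily slow mixing

Let $\rho(t)$ be the largest correlation between a function of $X_{\le s}$ and a function of $X_{\ge s+t}$, over all $s$.

**Theorem 2.** *Fix $\delta$, let $X_1,X_2,\dots$ be stationary with marginal in $\mathcal P$ and $\beta(t)\to0$, and put $n=C_f(\varepsilon,\delta)$. Accuracy $1.01\varepsilon$ with confidence $1-\delta$ is attainable from*

- *(a) $O(n)$ observations if $\kappa$ is bounded in $N$, which holds whenever $\sum_l\rho(2^l)<\infty$;*
- *(b) $n^{1+o(1)}$ observations if $\rho(t)\to0$.*

*The implied terms depend only on $\delta$ and on upper bounds for $\kappa,\beta,\rho$. They do not depend on $f$, $\varepsilon$, or the alphabet.*

The uniform mixing coefficient $\phi(t)$ is the supremum of $|\Pr(B\mid A)-\Pr(B)|$ over past events $A$ and future events $B$ at lag $t$. It satisfies $\beta\le\phi$ and $\rho\le2\sqrt\phi$ [2]. This gives Table 2.

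**Table 2.** Observations sufficient to replace $n$ independent samples.

| $\phi(t)$ | Blocking | Theorem 2 |
|---|---|---|
| $t^{-\gamma}$, $\gamma>0$ | $n^{1+1/\gamma}$ | $O(n)$ |
| $(\log t)^{-\gamma}$, $\gamma>2$ | $\exp(\Theta(n^{1/\gamma}))$ | $O(n)$ |
| any $\phi(t)\to0$ | arbitrarily large | $n^{1+o(1)}$ |

### Implication 3: Both parameters are necessary

Theorem 1 charges the larger of $\kappa$ and the lag at which $\beta$ becomes small. Each forces this cost even when the other is as small as possible.

**Theorem 3.** *For all $n$ and $\tau$ there are testing problems, solvable with error $1/3$ from $O(n)$ i.i.d. samples, for which error $1/3$ requires*

- *(a) $N>\tau n$ on sources with $\kappa=1$ and $\beta(\tau)=0$;*
- *(b) $N\ge\tau(n/3-1)$ on sources with $\kappa\le\tau$, $\beta(1)\le2/n$, and $\beta(\tau)=0$.*

*The additive term in Theorem 1 is also necessary:*

- *(c) For all $N$, $\delta$, and $\eta\in(0,1)$, there is a testing problem solvable with error $\delta$ from four i.i.d. samples, for which every $N$-sample test errs with probability at least $\eta/5$ on some source with $\kappa=1$ and $\beta(1)\le\eta$.*

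Part (b), with $\tau=\lfloor(n/2)^{1/\gamma}\rfloor$, shows that the rate $n^{1+1/\gamma}$ cannot be improved if one knows only $\beta(t)\le t^{-\gamma}$. By Theorem 1, such a loss occurs only when it is already visible in the variance of a sum.

### Implication 4: Additive properties in near-linear time

The general estimator is not computationally efficient. For additive statistics, the same expansion can be stopped at degree $O(\log k)$.

Let $N_i\sim\mathrm{Poi}(np_i)$ be independent, let $g_1,\dots,g_k$ be bounded, and put $G_i(x):=\mathbb E\,g_i(\mathrm{Poi}(nx))$. The statistic $\sum_i g_i(N_i)$ has mean $G(p)=\sum_iG_i(p_i)$. Call its variance $V(p)$. The estimator of [11] has this form after averaging over its sample split.

**Theorem 4.** *Let $m$ be the least odd integer at least $\log_2(100k)$, and let $N\ge4m$. There is an estimator $\hat G$ such that, for every source over $[k]$ with $C\kappa n\le N$,*
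$$
\Pr\Big(|\hat G-G(p)|>\sqrt{V(p)}\Big)\le0.02+2m\,\beta(\lfloor N/4m\rfloor).
$$
*Given $\sum_iG_i(0)$, it uses $O(Nm^2)$ arithmetic operations and evaluates $G_i,G_i',\dots,G_i^{(m)}$ at one point for each observed symbol $i$.*

When $\log k\asymp\log N$, the last term vanishes as soon as $\beta(t)=o(1/\log t)$.

**Outline.** Section 4 constructs a family of estimators for the expectation of an $n$-sample statistic. Section 5 selects one of them, and Section 6 lists open questions. The proofs are in the appendices.

## 4 Estimating expectations of $n$-sample statistics

### 4.1 Problem formulation

Let $T$ be a bounded measurable map from $\mathcal X^n$ to a separable real Hilbert space. For i.i.d. $Z^n\sim p$, put
$$
\theta:=\mathbb E\,T(Z^n),\qquad\sigma^2:=\mathbb E\|T(Z^n)-\theta\|^2 .
$$
From $N$ independent samples, the U-statistic of $T$ estimates $\theta$ with mean squared error at most $n\sigma^2/N$ [12]. We seek the same bound with $N/\tau$ in place of $N$. For the rest of Sections 4 and 5, assume $\kappa\le\tau$ and $N\ge C\tau n$.

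### 4.2 Clean times

Let $M$ be the largest power of two not exceeding $N/(2\tau)$. Independently for each $a\in[M]$, let $Y_a$ be an observation chosen uniformly from $X_{(2a-2)\tau+1},\dots,X_{(2a-1)\tau}$.

**Lemma 1.** *The source $Y=(Y_1,\dots,Y_M)$ has marginal $p$, variance inflation at most $2$, and lag-one mixing coefficient at most $\beta(\tau)$.*

**Lemma 2.** *There is a set $S^*=S^*(Y)\subseteq[M]$ with the following properties.*

- *(a) $\Pr(a\notin S^*)\le2\beta(\tau)$ for every $a$.*
- *(b) For all fixed $0=a_0<a_1<\dots<a_{r+1}=M$ and all measurable $h\ge0$,*
$$
\mathbb E\big[h(Y)\,\mathbf 1\{a_1,\dots,a_r\in S^*\}\big]\le2^r\,\tilde{\mathbb E}\,h(Y),
$$
*where under $\tilde{\mathbb E}$ the pieces $(Y_t)_{a_l<t\le a_{l+1}}$ are independent, each with its original law.*

We call the elements of $S^*$ *clean*. This set depends on the unknown law and appears only in the analysis. For a single cut, the lemma is close to the notion of approximate max-information [5]. What we need is that one set $S^*$ serves all collections of cuts.

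### 4.3 Estimator construction

**Step 1: Guessing the clean times.** Let $\mathcal S$ be the family of subsets of $[M]$ with at least $7M/8$ elements, and let $\mathcal E:=\{S^*\in\mathcal S\}$. By Lemma 2(a) and Markov's inequality,
$$
\Pr(\mathcal E)\ge1-16\,\beta(\tau).\tag{1}
$$

**Step 2: Partitioning time.** Let $\bar n$ be the least power of two with $\bar n\ge n$. For $d=1,2,4,\dots,\bar n$, split $[M]$ into $32d$ equal intervals, called *level-$d$ cells*.

A cell is *$S$-good* if at least half of its points lie in $S$. For $S\in\mathcal S$, at least three quarters of the cells at each level are $S$-good.

A tuple of times is *$(S,d)$-separated* if, for any two of its entries, an $S$-good level-$d$ cell lies strictly between their level-$d$ cells. A good cell has a good half, so $(S,d)$-separation implies $(S,2d)$-separation.

**Step 3: Signed weights.**

**Lemma 3.** *For each unordered pair $S,S'\in\mathcal S$, possibly equal, there are permutation-invariant functions $w_d:[M]^d\to\mathbb R$, for $d=1,2,4,\dots,\bar n$, each summing to one, such that:*

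- *(a) $w_d$ is the marginal of $w_{2d}$ on $d$ coordinates;*
- *(b) $w_d$ is supported on tuples that are both $(S,d)$-separated and $(S',d)$-separated;*
- *(c) $|w_d(t)|\le(128/M)^d$ for all $t$;*
- *(d) as $S$ and $S'$ vary, at most $2^{64d}$ different functions $w_d$ occur.*

Prescribing marginals by allowing negative weights is a classical idea from signed designs [8]. Our construction uses polynomial extrapolation.

### 4.4 The estimators and their characterization

Let $w^{(j)}$ be the marginal of $w_{\bar n}$ on $j$ coordinates, and write $Y_t:=(Y_{t_1},\dots,Y_{t_j})$ for a tuple $t$. Define
$$
U^{S,S'}:=\sum_{t\in[M]^n}w^{(n)}(t)\,T(Y_t).
$$
This estimator is linear in $T$ and symmetric in $S,S'$. It is accurate whenever one of the two guesses is right, however the other is chosen.

**Theorem 5.** *On $\mathcal E$, let $D:=\max_{S\in\mathcal S}\|U^{S^*,S}-\theta\|$. Then*
$$
\mathbb E\big[D^2\,\mathbf 1_{\mathcal E}\big]\le C\,\frac{\tau n}N\,\sigma^2 .
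$$

## 5 A unified approach to inference from dependent data

We choose among the guesses by pairwise comparison, in the manner of Goldenshluger and Lepski [7]:
$$
\hat S\in\arg\min_{S\in\mathcal S}\ \max_{S'\in\mathcal S}\|U^{S,S}-U^{S,S'}\|,\qquad\hat T:=U^{\hat S,\hat S}.
$$

**Theorem 6.** *The event $\mathcal E$ does not depend on $T$, has probability at least $1-16\beta(\tau)$, and satisfies*
$$
\mathbb E\big[\|\hat T-\theta\|^2\,\mathbf 1_{\mathcal E}\big]\le C\,\frac{\tau n}N\,\sigma^2 .
$$

**Discussions.** The bound holds at each $p$ separately. Let $T$ be a bounded estimator of $f$, and let $N$ be a large enough multiple of $\tau n$. Then $\mathbb E[(\hat T-f(p))^2\mathbf 1_{\mathcal E}]$ is at most twice the i.i.d. mean squared error of $T$ at the same $p$. Instance-dependent guarantees therefore transfer along with worst-case ones.

Hilbert-valued statistics also cover learning. A metric has *negative type* if its square root embeds isometrically in a Hilbert space. Total variation, Hellinger, and Euclidean distances are examples.

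**Corollary 7.** *Let $f$ take values in a separable metric space of negative type. Suppose $n$ i.i.d. samples suffice to estimate $f(p)$ within $\varepsilon$ with probability $0.99$. Then $C\tau n$ observations of any source with $\kappa\le\tau$ suffice to estimate it within $3\varepsilon$ with probability $0.99-16\beta(\tau)$.*

**Computational complexity.** Computing $\hat T$ involves all pairs of guesses and all $n$-tuples, and our constant $C$ is very large. Theorems 1 and 6 are statements about sample complexity. Theorem 4 is the only efficient procedure we provide.

## 6 Conclusion and future directions

For every test and every real-valued property, the worst-case cost of dependence is the larger of two quantities: the variance inflation of sums, and the lag at which the mixing coefficient falls below a small multiple of the target error probability. Its decay beyond that lag plays no further role.

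Three questions remain open here: 1) whether a similar reduction holds for spatial and network data; 2) whether Corollary 7 extends to all metrics; 3) whether the reduction can preserve differential privacy, which would carry over the private estimators of [11].

## A Outline for appendices

Appendix B proves Lemmas 1–3 and Theorem 5. Appendix C proves the remaining results.

## B Proof of Theorem 5

### B.1 Thinning: proof of Lemma 1

The marginals are clearly $p$. The sequences $Y_{\le a}$ and $Y_{>a}$ are obtained from $X_{\le(2a-1)\tau}$ and $X_{>2a\tau}$ by independent randomizations. Such operations do not increase total variation, which gives the mixing bound.

Let $u_1,\dots,u_M$ have mean zero under $p$, and put $W=\sum_au_a(Y_a)$. The conditional mean $\mathbb E[W\mid X]$ is the sum over $a$ of the average of $u_a$ on the $a$-th block. Its variance is therefore at most $(\kappa/\tau)\sum_a\|u_a\|_2^2$. Given $X$, the $Y_a$ are independent, so $\mathbb E\,\mathrm{Var}(W\mid X)\le\sum_a\|u_a\|_2^2$. Adding the two bounds completes the proof. ∎

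### B.2 Cutting at clean times: proof of Lemma 2

Let $P_{a,b}$ be the law of $(Y_{a+1},\dots,Y_b)$, and let $P=P_{0,M}$. For $1\le a<b\le M$, take a Hahn decomposition of the signed measure
$$
P_{0,b}-2\,P_{0,a}\otimes P_{a,b},
$$
and call its positive set $B_{a,b}\subseteq\mathcal X^b$. For a discrete alphabet, this is the set where the likelihood ratio exceeds $2$. Regard $B_{a,b}$ as an event about the first $b$ coordinates, and define
$$
B_a:=\bigcup_{b>a}B_{a,b},\qquad S^*:=\{a\in[M]:Y\notin B_a\}.
$$

(a) The time $M$ is always clean. For $a<M$, let $Q=P_{0,a}\otimes P_{a,M}$, and partition $B_a$ according to the first $b$ for which $B_{a,b}$ occurs. The $b$-th part depends only on the first $b$ coordinates and lies inside $B_{a,b}$. Its $P$-measure is thus at least twice its $Q$-measure. Summing over $b$ gives $P(B_a)\ge2Q(B_a)$, and so by Lemma 1,
$$
P(B_a)\le2\big(P(B_a)-Q(B_a)\big)\le2\beta(\tau).
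$$

(b) Let $E_l:=\bigcap_{i=1}^lB_{a_i,a_{i+1}}^c$, an event about the first $a_{l+1}$ coordinates. Let $\mu_l$ be the restriction of $P_{0,a_{l+1}}$ to $E_l$, with $\mu_0=P_{0,a_1}$.

Outside $B_{a_l,a_{l+1}}$ we have $P_{0,a_{l+1}}\le2P_{0,a_l}\otimes P_{a_l,a_{l+1}}$ as measures. Since $E_{l-1}$ depends only on the first $a_l$ coordinates,
$$
\mu_l\le2\,\mu_{l-1}\otimes P_{a_l,a_{l+1}}.
$$
By induction, $\mu_r\le2^r\bigotimes_{l=0}^rP_{a_l,a_{l+1}}$. Finally, $\{a_1,\dots,a_r\in S^*\}\subseteq E_r$. ∎

### B.3 Constructing the weights: proof of Lemma 3

Let $w_1$ be uniform on $[M]$. Given $w_d$, we construct $w_{2d}$.

**Auxiliary points.** Let $\mathcal G_{2d}$ be the set of level-$2d$ cells that are good for both $S$ and $S'$. It contains at least $32d$ of the $64d$ cells. A point $x$ *blocks* a cell of $\mathcal G_{2d}$ if that cell contains $x$, or is the nearest member of $\mathcal G_{2d}$ on either side of the cell of $x$. Each point blocks at most three cells.

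Fix a tuple $R$ in the support of $w_d$. Draw $\Gamma=(\gamma_1,\dots,\gamma_{2d})$ sequentially. Each $\gamma_l$ is uniform on the union of the cells of $\mathcal G_{2d}$ that are not blocked by $R$ or by an earlier draw.

Fewer than $9d$ cells are ever blocked, so each draw takes any given value with conditional probability at most $4/M$. A cell of $\mathcal G_{2d}$ lies strictly between the cell of each new point and that of each earlier point. Together with (b) for $w_d$, this shows that the $3d$ points of $R$ and $\Gamma$ are both $(S,2d)$-separated and $(S',2d)$-separated.

**Extrapolation.** For $0\le i\le d$, form a $2d$-tuple as follows. Draw $\Gamma$, choose uniformly $i$ points of $R$ and $2d-i$ points of $\Gamma$, and order them uniformly. Call the law of this tuple $\nu_i(R,\cdot)$.

Let $c_0,\dots,c_d$ be the Lagrange coefficients for which $\sum_ic_iq(i)=q(2d)$ for all polynomials $q$ of degree at most $d$. Then $\sum_ic_i=1$, and
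$$
|c_i|=\binom{2d}d\binom di\frac d{2d-i},\qquad\text{so}\qquad\sum_i|c_i|\le8^d.
$$
Define
$$
w_{2d}(t):=\sum_Rw_d(R)\sum_{i=0}^dc_i\,\nu_i(R,t).
$$
This function is permutation-invariant, sums to one, and satisfies (b).

**Marginals.** Fix $R$ and $\Gamma$. Let $u$ be a $d$-tuple of distinct points from them, of which $h$ belong to $R$. Write $(x)_h$ for the falling factorial. In the $i$-th experiment, the first $d$ coordinates equal $u$ with probability
$$
q_u(i)=\frac{(i)_h}{(d)_h}\cdot\frac{(2d-i)_{d-h}}{(2d)_{d-h}}\cdot\frac1{(2d)_d}.
$$
This is a polynomial in $i$ of degree $d$, so $\sum_ic_iq_u(i)=q_u(2d)$. That value is $0$ when $h<d$, and $1/d!$ when $h=d$. Hence the $d$-dimensional marginal of $\sum_ic_i\nu_i(R,\cdot)$ is a uniform ordering of $R$. Since $w_d$ is permutation-invariant, (a) follows.

**Size.** Fix $t$, and condition on the chosen indices and their ordering. At most $M^{d-i}$ tuples $R$ are compatible with $t$. For each of them, the chosen entries of $\Gamma$ match $t$ with probability at most $(4/M)^{2d-i}$. Thus $\sum_R\nu_i(R,t)\le(16/M)^d$, and
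$$
|w_{2d}(t)|\le(128/M)^d\cdot8^d\cdot(16/M)^d=(128/M)^{2d}.
$$
This proves (c).

**Counting.** The function $w_d$ depends on $S,S'$ only through $\mathcal G_2,\mathcal G_4,\dots,\mathcal G_d$. These sets are described by at most $32(2+4+\dots+d)\le64d$ bits, which proves (d). ∎

### B.4 Bounding the error degree by degree

The weights are permutation-invariant. Symmetrizing $T$ therefore changes neither $U^{S,S'}$ nor $\theta$, and it does not increase $\sigma^2$. So assume $T$ is symmetric.

Its Hoeffding components [12] are
$$
T_j(x_1,\dots,x_j):=\int T\ d(\delta_{x_1}-p)\cdots d(\delta_{x_j}-p)\,dp^{\otimes(n-j)},
$$
where $\delta_x$ is the point mass at $x$. Each $T_j$ has mean zero in each argument. Moreover,
$$
T(x)=\theta+\sum_{\emptyset\ne J\subseteq[n]}T_{|J|}(x_J)\quad\text{for every }x,\qquad\sigma^2=\sum_{j=1}^n\binom nj\|T_j\|_2^2,
$$
with norms taken in $L^2(p^{\otimes j})$. It follows that
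$$
U^{S,S'}-\theta=\sum_{j=1}^n\binom nj\sum_{t\in[M]^j}w^{(j)}(t)\,T_j(Y_t).\tag{2}
$$

Fix $j$, and let $d$ be the power of two with $j\le d<2j$. There are at most $64j$ level-$d$ cells, and their common length $b$ is at most $M/(32j)$. Let $\mathcal W_j$ be the deterministic set of all possible marginals $w^{(j)}$. Each is a marginal of the corresponding $w_d$, so Lemma 3 gives
$$
|\mathcal W_j|\le2^{128j},\qquad|w(t)|\le2^{14j}M^{-j}\quad\text{for }w\in\mathcal W_j.\tag{3}
$$

For $w\in\mathcal W_j$ and a sequence $\mathbf I=(I_1,\dots,I_j)$ of distinct level-$d$ cells, put
$$
F_{w,\mathbf I}:=\sum_{t\in I_1\times\dots\times I_j}w(t)\,T_j(Y_t).
$$
Let $A_{\mathbf I}$ be the event that an $S^*$-good level-$d$ cell lies strictly between any two cells of $\mathbf I$.

If $w$ arises from a pair containing $S^*$, then by Lemma 3(b) it is supported on products of distinct cells for which $A_{\mathbf I}$ holds. Thus (2) gives, on $\mathcal E$,
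$$
D\le\sum_{j=1}^nD_j,\qquad D_j:=\binom nj\sum_{w\in\mathcal W_j}\sum_{\mathbf I}\|F_{w,\mathbf I}\|\,\mathbf 1_{A_{\mathbf I}}.\tag{4}
$$
In each summand, $w$ and $\mathbf I$ are deterministic. We bound one summand $F=F_{w,\mathbf I}$, numbering its cells from left to right.

**Independent cells.** Let $\tilde{\mathbb E}$ refer to the law under which the observations in $I_1,\dots,I_j$ form independent groups, each with its original law.

Conditionally on the last $j-1$ groups, $F=\sum_{s\in I_1}u_s(Y_s)$, where each $u_s$ has mean zero under $p$. Lemma 1, applied to each Hilbert coordinate, bounds the conditional second moment by $2\sum_s\|u_s\|_2^2$. Repeating this step in $I_2,\dots,I_j$ and using (3),
$$
\tilde{\mathbb E}\|F\|^2\le2^j\sum_{t\in I_1\times\dots\times I_j}w(t)^2\,\|T_j\|_2^2\le\Big(\frac{2^{29}b}{M^2}\Big)^j\|T_j\|_2^2.\tag{5}
$$

**Passing to the true law.** For $l<j$, let $H_l$ be the union of the cells strictly between $I_l$ and $I_{l+1}$, and let $h_l$ be their number. On $A_{\mathbf I}$, each $H_l$ contains at least $b/2$ clean times. Therefore
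$$
\mathbf 1_{A_{\mathbf I}}\le(2/b)^{j-1}\sum_{a\in H_1\times\dots\times H_{j-1}}\mathbf 1\{a_1,\dots,a_{j-1}\in S^*\}.
$$
Every such choice of cuts places $I_1,\dots,I_j$ in different pieces. Applying Lemma 2(b) to each term,
$$
\mathbb E\big[\|F\|^2\mathbf 1_{A_{\mathbf I}}\big]\le4^{j-1}\Big(\prod_{l<j}h_l\Big)\tilde{\mathbb E}\|F\|^2\le2^{8j}\,\tilde{\mathbb E}\|F\|^2.\tag{6}
$$
The last step is the AM–GM inequality for the $j$ numbers $h_1,\dots,h_{j-1},1$, whose sum is at most $64j$.

**Summing.** There are at most $(64j)^j$ sequences $\mathbf I$. Minkowski's inequality, (3), (5), (6), and $b\le M/(32j)$ give
$$
\mathbb E D_j^2\le\binom nj^2\,2^{256j}(64j)^{2j}\Big(\frac{2^{32}}{jM}\Big)^j\|T_j\|_2^2 .
$$
Now use $\binom nj\|T_j\|_2^2\le\sigma^2$ and $\binom nj\le(en/j)^j$. The powers of $j$ cancel, leaving
$$
\mathbb E D_j^2\le(Kn/M)^j\sigma^2,\qquad K:=2^{302}.
$$
Since $M>N/(4\tau)$ and $N\ge C\tau n$, we may assume $Kn/M\le1/4$. By (4),
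$$
\big(\mathbb E[D^2\mathbf 1_{\mathcal E}]\big)^{1/2}\le\sigma\sum_{j\ge1}(Kn/M)^{j/2}\le4\sigma\sqrt{K\tau n/N}.\qquad∎
$$

## C Proofs of other theorems

### C.1 Proof of Theorem 6 and Corollary 7

On $\mathcal E$, the set $S^*$ is a candidate, and its selection criterion is at most $2D$. The criterion of $\hat S$ is therefore also at most $2D$, and
$$
\|\hat T-\theta\|\le\|U^{\hat S,\hat S}-U^{\hat S,S^*}\|+\|U^{S^*,\hat S}-\theta\|\le3D.
$$
Theorem 6 follows from Theorem 5 and (1).

For the corollary, Schoenberg's theorem [20] states that $e^{-\mathrm{dist}/\varepsilon}$ is a positive definite kernel when the metric has negative type. So there are unit vectors $\Phi(y)$ with $\langle\Phi(y),\Phi(y')\rangle=e^{-\mathrm{dist}(y,y')/\varepsilon}$.

Let $A$ be the i.i.d. estimator, and put $T(x)=\mathbb E\,\Phi(A(x))$, averaging over its internal randomness. Then $\sigma^2\le1$. By Theorem 6, $\|\hat T-\theta\|\le0.1$ with probability at least $0.99-16\beta(\tau)$.

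The guarantee of $A$ gives $\langle\theta,\Phi(f(p))\rangle\ge0.99/e>0.36$. It also gives $\langle\theta,\Phi(y)\rangle\le0.01+e^{-2}<0.15$ whenever $\mathrm{dist}(y,f(p))>3\varepsilon$. Output the first $y$ in a fixed countable dense set with $\langle\hat T,\Phi(y)\rangle>1/4$. When $\|\hat T-\theta\|\le0.1$, such a point exists and is within $3\varepsilon$ of $f(p)$. ∎

### C.2 Proof of Theorem 1

**Upper bound.** Take the median of $201$ independent runs of an optimal i.i.d. estimator. For $\delta\le1/3$ we have $4\delta(1-\delta)\le\delta^{0.1}$. The median therefore fails with probability at most
$$
(4\delta(1-\delta))^{201/2}\le\delta^{10}\le10^{-4}\delta.
$$
Round it to the grid $0.02\varepsilon\mathbb Z$ and call the result $A$. It uses $n=201\,C_f(\varepsilon,\delta)$ samples.

Let $T(x):=(\Pr(A(x)=y))_y$, a vector in $\ell_2$ indexed by the grid. The entries of each $U^{S,S'}$ are absolutely summable and sum to one. Let $y^{S,S'}$ be the smallest index of a largest entry, and output
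$$
\hat f:=\max_{S\in\mathcal S}\ \min_{S'\in\mathcal S}\ y^{S,S'}.
$$

For the analysis, let $L$ be the set of grid points within $1.01\varepsilon$ of $f(p)$, so $|L|\le102$. Consider the linear image of $T$ given by
$$
T':=\Big((T_y)_{y\notin L},\ \sum_{y\notin L}T_y\Big).
$$
Since $\|T'(x)\|\le\sqrt2\,\Pr(A(x)\notin L)$, its i.i.d. mean has norm at most $0.001$, and its variance is at most $\delta$.

Apply Theorem 5 and Chebyshev's inequality to $T'$. With probability at least $1-\delta/2-16\beta(\tau)$, the event $\mathcal E$ holds and, for every $S$, the corresponding image of $U^{S^*,S}$ has norm at most $0.003$.

In that case every entry of $U^{S^*,S}$ outside $L$ is at most $0.003$, while some entry in $L$ is at least $0.997/102>0.003$. Hence $y^{S^*,S}\in L$ for all $S$. Since
$$
\min_{S'}y^{S^*,S'}\le\hat f\le\max_Sy^{S,S^*},
$$
we obtain $|\hat f-f(p)|\le1.01\varepsilon$. When $\beta(\tau)\le\delta/32$, the failure probability is at most $\delta$.

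**Lower bound.** Repeat each of a sequence of i.i.d. samples $\tau$ times. This source has $\kappa\le\tau$ by the Cauchy–Schwarz inequality, and $\beta(\tau)=0$. Its first $N$ observations can be generated from $\lceil N/\tau\rceil$ i.i.d. samples. Any successful estimator must therefore have $\lceil N/\tau\rceil\ge C_f(\varepsilon,\delta)$. ∎

### C.3 Proof of Theorem 2

We use a variance bound of a classical type [13], and include its short proof. Let $v(m)$ be the largest variance inflation of a window of at most $m$ observations, so $v(m)\le m$.

Let $m\ge8$ and $g=\lfloor\sqrt{m/2}\rfloor$. Consider a sum $\sum_tu_t(X_t)$ over a window of length $\ell$, where $m<\ell\le3m/2$. Positions $\ell-m+1,\dots,m$ contain $g$ disjoint intervals of length $g$. One of them carries at most a fraction $1/g$ of $\sum_t\mathrm{Var}(u_t(X_t))$.

Removing that interval leaves two windows of length at most $m$, whose sums have correlation at most $\rho(g)$. The triangle inequality in $L^2$ gives
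$$
\sqrt{v(\lfloor3m/2\rfloor)}\le\sqrt{v(m)}\,\big(\sqrt{1+\rho(g)}+g^{-1/2}\big).
$$
On iterating, $g$ grows geometrically. Hence
$$
v(N)\le C\exp\Big(C\sum_{0\le l\le\log_2N}\rho(2^l)\Big).
$$
The right side is bounded if $\sum_l\rho(2^l)<\infty$, and is $N^{o(1)}$ if $\rho(t)\to0$.

Choose $t_0$ with $\beta(t_0)\le\delta/32$. Both claims follow from Theorem 1, taking $\tau$ to be the least integer that is at least $t_0$ and at least the available bound on $v(N)$. ∎

### C.4 Proof of Theorem 3

(a) Let $q\ge\max\{\tau,5\}$ be prime, and let $\mathcal X=\mathbb F_q^{2n+2}$. Test whether $p$ is uniform on $\mathcal X$ or uniform on some linear hyperplane. Checking whether $2n+2$ i.i.d. samples span $\mathcal X$ has error at most $1/(q-1)\le1/4$.

Form a source from independent groups $(A+sB)_{s=1}^\tau$, where $A$ and $B$ are independent draws from $p$. Its observations are pairwise independent with law $p$, so $\kappa=1$. Also $\beta(\tau)=0$.

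If $N\le\tau n$, the data are a function of $2n$ i.i.d. samples. Choose the hyperplane uniformly at random. Under either hypothesis, these samples are linearly independent with probability at least $1-\sum_{l\ge2}q^{-l}\ge19/20$. Given this event, they are uniform over all linearly independent $2n$-tuples in $\mathcal X$, by symmetry. The two laws are thus within $1/20$ in total variation, and the two errors of any test sum to at least $19/20$.

(b) Test Bernoulli$(0)$ against Bernoulli$(1/n)$, for which $2n$ i.i.d. samples suffice. Repeat each sample $\tau$ times. Then $\kappa\le\tau$ and $\beta(\tau)=0$. The two sides of any cut share at most one underlying bit, so $\beta(1)\le2/n$.

Under the alternative, the source contains a one with probability at most $\lceil N/\tau\rceil/n$. A test with error $1/3$ needs this probability to be at least $1/3$.

(c) Use the problem in (a) with $n=1$ and a prime $q\ge\max\{N,5,1+1/\delta\}$. With probability $\eta/2$, let the source be a single group $(A+sB)_{s=1}^N$. Otherwise let it be i.i.d.

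Every pair of observations has law $p\otimes p$, so $\kappa=1$. For any cut, the joint law and the product of the laws of the two sides both dominate $(1-\eta/2)^2p^{\otimes N}$. Hence $\beta(1)\le\eta$. By the argument in (a), the two errors of any test sum to at least $(\eta/2)(19/20)$, so one of them exceeds $\eta/5$. ∎

### C.5 Proof of Theorem 4

The estimator combines a Taylor expansion at a pilot estimate with U-statistics, as in Jiao and Han [14] and Zhou, Li, and Zhang [25].

**Construction.** Take $2m$ blocks of length $b=\lfloor N/4m\rfloor$, separated by gaps of length $b$. At a cost of $2m\beta(b)$ in probability, we may treat the blocks as independent.

Let $Z_l$ be the empirical distribution of block $l$. It has mean $p$. By the definition of $\kappa$, its covariance matrix is at most $\mathrm{diag}(s_i^2)$ in the positive semidefinite order, where
$$
s_i^2:=\frac{\kappa p_i}b=\frac{\lambda mp_i}n,\qquad\lambda:=\frac{\kappa n}{bm}\le\frac{8\kappa n}N.
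$$
We choose $C$ so that $81e\lambda\le1/4$.

Let $x_i$ be the median of $Z_{m+1,i},\dots,Z_{2m,i}$, and let $Q_i$ be the degree-$m$ Taylor polynomial of $G_i$ at $x_i$.

Every polynomial $Q$ of degree at most $m$ is the diagonal of a unique symmetric multi-affine function of $m$ variables. Let $\Lambda_iQ$ be the value of that function at $(Z_{1,i},\dots,Z_{m,i})$. For every center $x$ and every $j\le m$,
$$
\Lambda_i(z-x)^j=\binom mj^{-1}\sum_{J\subseteq[m],\,|J|=j}\ \prod_{l\in J}(Z_{l,i}-x).
$$
Output $\hat G:=\sum_i\Lambda_iQ_i$. An unobserved symbol contributes $G_i(0)$. For an observed symbol, the elementary symmetric polynomials above take $O(m^2)$ operations.

**The pilot.** By Chebyshev's inequality, $|Z_{l,i}-p_i|>4s_i$ with probability at most $1/16$. So $|x_i-p_i|>4s_i$ with probability at most $2^m16^{-m/2}=2^{-m}$. With probability at least $0.99$, we therefore have $|x_i-p_i|\le4s_i$ for all $i$. Condition on such a pilot.

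Symbols with $p_i=0$ contribute no error. For the others, expand the entire function $G_i(z)=\sum_ja_{ij}(z-p_i)^j$. Parseval's identity for the Poisson–Charlier polynomials gives
$$
V_i:=\mathrm{Var}(g_i(N_i))=\sum_{j\ge1}a_{ij}^2\,j!\,(p_i/n)^j .
$$

**Degrees $j\le m$.** Taylor expansion reproduces these terms exactly. They contribute the error $\sum_i\sum_{j=1}^ma_{ij}\Lambda_i(z-p_i)^j$.

Terms with different sets $J$ are uncorrelated. For a fixed $J$ of size $j$, the Schur product theorem bounds the covariance matrix of $\big(\prod_{l\in J}(Z_{l,i}-p_i)\big)_i$ by $\mathrm{diag}(s_i^{2j})$. Since $\binom mj\ge(m/e)^j/j!$, the second moment of this error is at most
$$
\sum_i\sum_{j=1}^m\frac{a_{ij}^2s_i^{2j}}{\binom mj}\le\sum_i\sum_{j\ge1}(e\lambda)^ja_{ij}^2\,j!\,(p_i/n)^j\le\frac{V(p)}{324}.
$$

**Degrees $j>m$.** The Taylor polynomial of $(z-p_i)^j$ at $x_i$ is $\sum_{h\le m}\binom jh(x_i-p_i)^{j-h}(z-x_i)^h$. Independence gives $\|\Lambda_i(z-x_i)^h\|_2\le(5s_i)^h$. The image of this polynomial under $\Lambda_i$ therefore has $L^2$ norm at most $(9s_i)^j$. By the Cauchy–Schwarz inequality,
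$$
\sum_{j>m}|a_{ij}|(9s_i)^j\le\sqrt{V_i}\,\Big(\sum_{j>m}\frac{(81\lambda m)^j}{j!}\Big)^{1/2}\le2^{-m}\sqrt{V_i}.
$$
The sum over $i$ is at most $2^{-m}\sqrt{kV(p)}\le0.01\sqrt{V(p)}$.

The conditional $L^2$ error is thus at most $(1/18+0.01)\sqrt{V(p)}\le0.07\sqrt{V(p)}$. Chebyshev's inequality, together with the failure probabilities of the pilot and of the blocking step, proves the theorem. ∎
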